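# Quadratic Time Pattern Matching Algorithms and a Complexity Dichotomy for Ordered Graph Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordered graph pattern is a connected graph with additional hyperedges, called variables, and a cyclic order at every vertex. Hino, Suzuki, Uchida and Itokawa solved the membership problem for a pattern $g$ and an ordered graph of size $N$ in $O(|V(g)|N^2)$ time, provided that no two variables share a port. In this paper, we classify the problem for all bounds $r\ge2$ on the rank of a variable, $s\ge1$ on the number of variables at a vertex, and $t\ge1$ on the number of occurrences of a variable label. It is solvable in $O(N^2)$ time if $s=1$, or if $r=2$ and $t=1$. It is NP-complete in every other case.

## 1 Introduction

Maps, drawings and structured documents carry an order on the objects that meet at a point. The ordered graphs of Jiang and Bunke [8] record this order. An isomorphism between connected ordered graphs is fixed by the image of one end of one edge, so it can be found by traversal.

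Patterns with structural variables were studied for ordered trees by Suzuki et al. [15] and for rooted planar maps by Kawamoto et al. [10]. Hino et al. [4] defined them for arbitrary ordered graphs, and their inference from positive data was considered in [5]. The main theorem of [4] solves the membership problem in $O(|V(g)|N^2)$ time for *restricted* patterns, in which no two variables share a port. The restriction lets a traversal calculate how many edges a variable absorbs at a vertex. With two variables at a vertex, the degree no longer determines this number. For unordered graphs, Shoudai and Yamada [14] gave a polynomial time algorithm for patterns of bounded treewidth with variables of rank two.

In this paper, we improve the time bound of [4] and determine when its restriction can be dropped. Suppose that variables have rank at most $r$, that each vertex is a port of at most $s$ variables, and that each variable label occurs at most $t$ times. Any of these bounds may be infinite. As in [4], a pattern must stay connected when its variables are removed. We assume nothing about planarity, degree or treewidth.

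| Patterns | Hino et al. [4] | This paper |
|---|---|---|
| $s=1$, any $r$ and $t$ | $O(\lvert V(g)\rvert N^2)$ | $O(N^2)$ (Theorem 2) |
| $s\ge2$, $r=2$, $t=1$ | not covered | $O(N^2)$ (Theorem 1) |
| $s\ge2$, and $r\ge3$ or $t\ge2$ | not covered | NP-complete (Theorems 4 and 5) |

Theorem 3 combines the two tractable cases. The main work is Theorem 1, which decomposes both inputs along small cuts of their medial graphs. The plan resembles the use of biconnected and triconnected components in planar graph isomorphism [7], and it uses the cactus representation of minimum cuts [2].

## 2 Preliminaries

We describe the patterns of [4] by *darts*, a dart being one entry of an ordering-list. An **ordered graph pattern** $g$ has a finite nonempty set of darts with the following structure.

(1) A permutation $\sigma$ acts on the darts. Its cycles are the *vertices*, and the length of a cycle is the *degree* of the vertex.

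(2) The darts are partitioned into *items*, which are edges or variables. An *edge* consists of two labelled darts. A *variable* is a tuple of at least two darts at distinct vertices, called its *ports*, and has a *variable label*. The length of the tuple is its *rank*. Variables with the same label have the same rank.

(3) The *skeleton*, formed by all vertices and all edges, is connected.

Our edges are the ordering-edges of [4] that join two vertices. The dart labels record the label and direction, if any, of the edge carried by an ordering-edge. Parallel edges are distinct objects. By (3), every vertex has a dart belonging to an edge. The size $\|g\|$ is the number of darts, which is $\|\mathcal L(g)\|$ in [4].

An **ordered graph** is a pattern with no variables. A pattern is **linear** if its variable labels are distinct, and **restricted** if no two variables share a port. For a set $S$ of items, $g[S]$ is obtained by deleting all other darts from their cycles.

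An *isomorphism* of ordered graphs is a bijection of darts that preserves $\sigma$, edges and labels. Given the image of one dart, a simultaneous traversal finds or refutes it in linear time, as in [8].

A *binding* for a label $x$ of rank $k$ is an ordered graph $F$ with marked darts $f_1,\dots,f_k$ at distinct vertices. It replaces each variable $(d_1,\dots,d_k)$ labelled $x$ with a copy of $F$, putting the cycle of $f_i$, read from $f_i$, in place of $d_i$. A *substitution* $\theta$ is a set of bindings for distinct labels. The **language** $L(g)$ consists of the ordered graphs isomorphic to some $g\theta$. The *membership problem* asks whether $G\in L(g)$. We put $N=\|G\|$ and assume $\|g\|\le N$, since otherwise the answer is no. Running times are deterministic and refer to a RAM that compares labels in constant time.

A **match** of $g$ onto $G$ gives each item $p$ a set $X_p$ of edges of $G$, its *piece*, and each dart $d$ a nonempty sequence $I(d)$ of distinct consecutive darts of $G$, its *interval*, such that the following hold.

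- **(M1)** The intervals are disjoint, and $I(\sigma d)$ begins immediately after $I(d)$ ends. Thus the intervals at a vertex $v$ form a vertex $\varphi(v)$ of $G$, and $\varphi$ is injective.
- **(M2)** The pieces are connected subgraphs that partition the edges of $G$. The darts of $X_p$ are those of the intervals $I(d)$, $d\in p$, and those of some whole cycles outside the image of $\varphi$.
- **(M3)** If $p$ is an edge, then $X_p$ is one edge, and for $d\in p$ the interval $I(d)$ is one dart with the label of $d$.

The *marked piece* of a variable $p$ is $G[X_p]$ with the first darts of its intervals marked in order.

**Lemma 1.** *$G\in L(g)$ if and only if there is a match of $g$ onto $G$ in which variables with equal labels have isomorphic marked pieces. In particular, the membership problem is in NP.*

*Proof.* In $g\theta$, take the copies of the bound graphs as pieces and the inserted cycles as intervals. Conversely, (M1)–(M3) say that replacing every variable with its marked piece gives $G$. ∎

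A **corner** is a pair $(d,\sigma d)$, with *tail* $d$ and *head* $\sigma d$. The *corner graph* has the items as nodes and the corners as edges. For an ordered graph, it is the medial graph. A *run* of a set $S$ of items is a maximal sequence of consecutive darts of $S$ that is not a whole cycle. Let $\rho(S)$ be the number of runs.

Exactly $2\rho(S)$ corners join $S$ to its complement. Hence $\rho$ is invariant under complementation, is positive on nonempty proper subsets, and satisfies
$$\rho(S\cup T)+\rho(S\cap T)\le\rho(S)+\rho(T).$$
In an ordered graph, $\rho(S)$ is also the sum of the values of $\rho$ on the connected components of the subgraph $S$.

A match sends $(d,\sigma d)$ to the corner from the end of $I(d)$ to the beginning of $I(\sigma d)$. Every corner between different pieces arises in this way. Therefore, writing $X(A)=\bigcup_{p\in A}X_p$, we have
$$\rho(X(A))=\rho(A).$$

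## 3 Quadratic Time Pattern Matching Algorithm for Linear Patterns of Rank Two

In this section, $g$ is linear and all its variables have rank two. By Lemma 1, it suffices to decide whether a match exists. The letter $h$ stands for either $g$ or $G$.

### 3.1 Reduction to Cores

A set $S$ of items of $h$ is **pendant** if $\rho(S)=1$. Two items are equivalent if no pendant set contains exactly one of them. For an equivalence class $K$, we call $h[K]$ a **core** and also denote it by $K$. A *core corner* is a corner of a core. Every dart of $h$ is the tail of one core corner and the head of one core corner.

**Lemma 2.** *Let $K$ be a core of $h$. The items outside $K$ are partitioned into possibly empty sets $P(c)$, one for each corner $c$ of $K$, with the following properties.*

1. *If some darts of $h$ lie strictly between the tail and the head of $c$, then $P(c)$ is pendant and these darts form its run. Otherwise $P(c)$ is empty.*
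2. *Every pendant set disjoint from $K$ lies in one $P(c)$.*

*Moreover, $K$ has a connected skeleton and has no pendant set of its own.*

*Proof.* Every item outside $K$ lies in a pendant set disjoint from $K$. If two such sets intersect, their union is pendant by submodularity. If they are disjoint and joined by a corner, their runs merge, and the union is again pendant. So the maximal such sets partition the items outside $K$, and the run of each is preceded and followed by darts of $K$. These are the nonempty sets $P(c)$.

Each of them shares only one vertex with the other items. Deleting them therefore leaves a connected skeleton. If $S$ were pendant in $K$, then adding all $P(c)$ for which the tail of $c$ is in $S$ would give a pendant set of $h$ that splits $K$. ∎

In particular, every vertex of a core has an edge dart in that core. Also, pendant sets of $G$ are connected, and so are sets with two runs in a core of $G$.

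Let $B(c)$ be the complement of $P(c)$. If $P(c)\ne\emptyset$, we call $B(c)$ a *bead*. It is pendant, and its run goes from the head of $c$ to the tail of $c$. Let $\pi(c)$ be the core corner whose head immediately follows the tail of $c$ in $h$. Then $\pi$ is a permutation of the core corners of $h$.

**Lemma 3.** *Let $S$ be pendant, let $c_1$ be the core corner whose head begins the run of $S$, and put $c_{i+1}=\pi(c_i)$. For some $k$, the set $S$ is the disjoint union of the beads $B(c_1),\dots,B(c_k)$, and its run is the concatenation of their runs.*

*Proof.* The core of $c_1$ lies in $S$. The complement of $S$ is pendant and contains the dart preceding the head of $c_1$, so it lies in $P(c_1)$ by Lemma 2. Hence $B(c_1)\subseteq S$, and its run is an initial part of the run of $S$. The set $S\setminus B(c_1)$ is empty or has the remainder as its only run. Apply induction. ∎

Write the $\pi$-cycle of $c$ as $(c,c_1,\dots,c_k)$, and put $w(c)=c_1\cdots c_k$. By Lemma 3, $P(c)$ is the disjoint union of $B(c_1),\dots,B(c_k)$, and the heads of $c,c_1,\dots,c_k$ occur in this cyclic order around their vertex.

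Put $c_0=c_{k+1}=c$. For $0\le i\le k$, the $i$-th *seam* of $c$ is the corner of $h$ from the tail of $c_i$ to the head of $c_{i+1}$. A seam is *open* if at least one of its darts belongs to a variable.

For a corner $c$ of a core $K$ of $g$ and a corner $c'$ of a core $K'$ of $G$, we define two relations.

- $\mathrm{In}(c,c')$ holds if some match of $K$ onto $K'$ sends $c$ to $c'$ and sends every other corner $b$ to a corner $b'$ with $\mathrm{Out}(b,b')$.
- Let $w(c)=c_1\cdots c_k$ and $w(c')=c'_1\cdots c'_l$. Then $\mathrm{Out}(c,c')$ holds if there are indices $0=j_0<j_1<\dots<j_{k+1}=l+1$ such that $\mathrm{In}(c_i,c'_{j_i})$ holds for $1\le i\le k$, and $j_{i+1}=j_i+1$ whenever the $i$-th seam of $c$ is not open.

The recursion is well founded, because $P(b)\subsetneq B(c)$ in the first clause and $B(c_i)\subseteq P(c)$ in the second.

**Lemma 4.** *Fix a match of $g$ onto $G$ and a core $K$ of $g$. There is a core $K'\subseteq X(K)$ of $G$ with the following properties.*

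1. *For every dart $d$ of $K$, the interval $I(d)$ contains a dart of $K'$.*
2. *Restricting pieces and intervals to $K'$ gives a match of $K$ onto $K'$.*
3. *For every dart $d$ of $K$, the part of $I(d)$ before its first dart of $K'$ is empty or is the run of a pendant set. The same holds for the part after its last dart of $K'$.*

*Proof.* Take an edge $e\in K$, and let $K'$ be the core containing $X_e$. For a corner $b$ of $K$, the set $X(P(b))$ is empty or pendant. It avoids $X_e$, so it avoids $K'$. Thus $K'\subseteq X(K)$.

(1) Suppose that $I(d)$ contains no dart of $K'$, where $d\in p\in K$. By Lemma 2, $I(d)$ lies in one pendant set $Y$ disjoint from $K'$. We turn $Y$ into a union of pieces, one piece at a time, without increasing $\rho(Y)$.

Let $X_q$ meet both $Y$ and its complement. Then $q$ is a variable, and four corners join $X_q$ to other pieces. Let $\alpha$ of these have their end in $X_q$ inside $Y$. Let $\beta$ corners join $X_q\cap Y$ to $X_q\setminus Y$. The piece is connected and its darts at each vertex are consecutive, so $\beta\ge1$. Also, $\alpha+\beta=2\rho(X_q\cap Y)$ is even. Hence
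$$\beta\ge\min(\alpha,4-\alpha).$$
If $\alpha\ge2$, add $X_q$ to $Y$, and otherwise remove it from $Y$. This removes $\beta$ corners from the cut and adds at most $\min(\alpha,4-\alpha)$.

If $X_p$ is among the pieces treated, then $\alpha\ge2$ for it, because both ends of $I(d)$ lie in $Y$. The final set is therefore $X(A)$ with $p\in A$, $e\notin A$ and $\rho(A)\le1$. This contradicts $p,e\in K$.

(2) By (1) and $K'\subseteq X(K)$, all conditions on a match are inherited, except possibly the connectivity of the pieces of variables. Each of these has two runs in $K'$, so it is connected.

(3) Suppose that the final part of $I(d)$ is nonempty. Then $d$ belongs to a variable $p$. Let $b'$ be the corner of $K'$ whose tail is the last dart of $K'$ in $I(d)$, and consider $X_p\cap P(b')$.

The dart $d$ is not the only dart of $K$ at its vertex. By (1), the head of $b'$ therefore lies in another interval. So the darts of $X_p\cap P(b')$ at this vertex are exactly the final part of $I(d)$. The image of the other port of $p$ has a dart of $K'$, and hence has no dart of $P(b')$. At every remaining vertex, each of $X_p$ and $P(b')$ contains all darts or none. Thus the intersection has exactly the required run. The initial part is symmetric. ∎

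**Lemma 5.** *Let $c$ be any core corner of $g$. Then $G\in L(g)$ if and only if $\mathrm{In}(c,c')$ and $\mathrm{Out}(c,c')$ both hold for some core corner $c'$ of $G$.*

*Proof.* Fix a match of $g$ onto $G$. Lemma 4(2) gives every core corner $b$ an image $b'$. We prove $\mathrm{In}(b,b')$ and $\mathrm{Out}(b,b')$ by induction along the recursion. The step for In is immediate.

For Out, let $w(b)=b_1\cdots b_k$ and $b_0=b_{k+1}=b$. The darts strictly between the tail of $b'_i$ and the head of $b'_{i+1}$ form the final part of one interval and the initial part of the next. By Lemmas 4(3) and 3, they form the runs of zero or more successive beads. Hence all $b'_i$ lie on the $\pi$-cycle of $b'$.

The heads of $b'_0,\dots,b'_k$ lie in the intervals of the heads of $b_0,\dots,b_k$. So these corners are distinct and occur on the cycle in this order. If the $i$-th seam is not open, both its intervals are single darts, and $b'_{i+1}=\pi(b'_i)$. This proves $\mathrm{Out}(b,b')$.

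Conversely, unfold $\mathrm{In}(c,c')$ and $\mathrm{Out}(c,c')$, fixing a witness for each instance. An instance $\mathrm{In}(b,b')$ splits $B(b)$ into a core and the sets $P(a)$ for its corners $a\ne b$. An instance $\mathrm{Out}(b,b')$ splits $P(b)$ into beads. Thus every core of $g$ is matched exactly once, and every corner of $g$ is a seam of exactly one instance of Out. The same splitting partitions $G$ into sets of three kinds:

- the cores onto which cores of $g$ are matched;
- the sets $P(a')$ for corners $a'$ of these cores that are not images of corners;
- the beads skipped in instances of Out.

Start with the pieces and intervals of the matches between cores. A corner $a'$ of the second kind lies inside the piece of one variable. Add $P(a')$ to that piece, and if $a'$ lies inside an interval, insert the run of $P(a')$ there. Beads are skipped only at open seams. At each such seam, choose a variable dart, add the skipped beads to the piece of its variable, and extend its interval by their runs.

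Every added set is connected and shares a vertex with the piece that receives it, so (M2) holds. The intervals now consist of consecutive darts of $G$ and abut at every seam, so (M1) holds. Condition (M3) is unaffected. ∎

To compute the relations, we use the standard greedy method for strings with gaps. A *template* is a word of letters and stars. A letter matches one text position that it *accepts*, and a star matches any factor, possibly empty.

**Lemma 6.** *Let a template have length $k$ and a text have length $l\ge1$, and suppose that acceptance is testable in constant time. After $O((k+1)l)$ preprocessing, we can decide in $O(k+1)$ time whether a given factor of the text matches the template.*

*Proof.* A template without stars is checked directly. Otherwise, for each maximal star-free subword, find all its occurrences and tabulate the first occurrence at or after each position. The subwords before the first star and after the last star must occupy the ends of the factor without overlap. Place the others between them in order, each as far left as possible. Moving a subword to the left never obstructs a later one. ∎

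### 3.2 Matching Cores

Let $K$ be a core with at least three items, and compute $\rho$ inside $K$. Then $\rho\ge2$ on nonempty proper subsets, with equality on single items. A **module** is a set with $\rho=2$, that is, a side of a minimum cut of the corner graph. Two modules *cross* if each side of one meets each side of the other. A module is *strong* if no module crosses it.

Consider a partition of $K$ into $k\ge3$ modules. It is a **ring** if its classes can be ordered cyclically so that consecutive classes are joined by exactly two corners. These two corners form a *joint*. Each class has four boundary corners, so no other classes are joined. Hence a nonempty proper union of classes of a ring is a module exactly when they are consecutive. Such a module is not strong if it has between $2$ and $k-2$ classes. The partition is **prime** if $k\ge4$ and no union of between $2$ and $k-2$ classes is a module.

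We use the following theorem [2]. For a connected multigraph with $n$ nodes and edge connectivity $\lambda$, there is a cactus of size $O(n)$, with a map from the nodes of the graph to those of the cactus, such that the minimum cuts are exactly the preimages of the cuts obtained by deleting two edges of one cycle. Here a cactus is a connected multigraph in which each edge lies on exactly one cycle. For bounded degree, it can be constructed in $O(n^2)$ time by the $O(\lambda n^2)$ algorithm of [9] or the faster algorithm of [3].

**Lemma 7.** *There is a tree $T(K)$ with the following properties.*

1. *Its leaves are the items of $K$, its inner nodes have degree at least three, and the sides of its edges give exactly the strong modules.*
2. *The partition of the items at each inner node, called a **frame**, is a ring or is prime.*
3. *Every module that is not strong is a union of consecutive classes of a ring frame.*

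*The tree, the cyclic orders of its rings, and the end darts of the runs of all strong modules can be computed in $O(|K|^2)$ time.*

*Proof.* Take the cactus of the corner graph. Replace the edges of each cycle by a new node adjacent to its nodes. Attach each item as a leaf at its image, and suppress nodes of degree two.

Every edge of the resulting tree gives a minimum cut. Every other minimum cut is a union of between $2$ and $k-2$ consecutive classes at a node that comes from a cycle of length $k$. Cuts of the second kind are crossed, and those of the first kind are not. At a node that comes from a cycle, two consecutive classes form a module, so two corners join them. Any partition into three modules is also a ring. All remaining frames are prime.

The tree has $O(|K|)$ edges, and one scan of $K$ finds the runs of the two sides of an edge. ∎

We call a class *flexible* if it consists of a single variable.

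**Lemma 8.** *Fix a match of a core $K$ of $g$, with $|K|\ge3$, onto a core $K'$ of $G$. For each frame $\Phi$ of $K$, there is a frame $\Phi'$ of $K'$ such that one of the following holds.*

1. *The sets $X(A)$, $A\in\Phi$, are the classes of $\Phi'$.*
2. *Both frames are rings, and every $X(A)$ is a union of consecutive classes of $\Phi'$. It is a single class unless $A$ is flexible.*

*Proof.* If a module $Z$ meets both a set $Y$ and its complement, then
$$\rho(Y\cup Z)\le\rho(Y)+2-\rho(Y\cap Z)\le\rho(Y).$$
Complementation gives $\rho(Y\setminus Z)\le\rho(Y)$. Repeating these steps proves the following statement.

$(*)$ Let $\Pi$ partition $K$ into modules, and let $Y$ be a module of $K'$. Let $C$ be a union of classes of $\Pi$ that includes every class $A$ with $X(A)\subseteq Y$, and no class $A$ with $X(A)\cap Y=\emptyset$. Then $\rho(C)\le2$.

Let $\Phi=\{A_1,\dots,A_k\}$, numbered cyclically if it is a ring.

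*If $A_i$ is not flexible, then $X(A_i)$ is strong.* This is clear for a single edge. Otherwise both $A_i$ and its complement have at least two items. Suppose that $Y$ crosses $X(A_i)$. There are distinct $p,q\in A_i$ such that $X_p$ meets $Y$ and $X_q$ meets its complement. There are such items $p',q'$ outside $A_i$ as well. Applying $(*)$ to single items gives a module that contains $p,p'$ and avoids $q,q'$. It crosses $A_i$, a contradiction.

*If $\Phi$ is prime, then every $X(A_i)$ is strong.* Suppose that both sides of a module of $K'$ meet at least two of these sets. Then $(*)$ gives a module consisting of between $2$ and $k-2$ classes of $\Phi$, which is impossible. So one side of every module lies in a single $X(A_j)$, and the module crosses no $X(A_i)$.

*If every $X(A_i)$ is strong, then these sets form a frame.* Remove the $k$ corresponding branches from $T(K')$. An edge in the remaining subtree would give a strong module that is a union of between $2$ and $k-2$ of the $X(A_i)$. But these sets form a ring or a prime partition, as $\Phi$ does, so no such strong module exists. The remaining subtree is therefore one node.

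It remains to treat a ring $\Phi$ in which, say, $X(A_1)$ is not strong. Its complement $W$ is then a union of at least two consecutive classes of a ring frame $\Phi'$. For $2\le i<k$, both $U=X(A_2\cup\dots\cup A_i)$ and $W\setminus U$ are modules. Suppose that a class $Z$ of $\Phi'$ meets both. Since $Z\subseteq W$ and $Z$ crosses neither, both lie in $Z$. This gives $W=Z$, a contradiction.

Hence every $X(A_i)$ is a union of classes of $\Phi'$. They are consecutive because $X(A_i)$ is a module. The union omits at least two classes because $k\ge3$, so it is a single class whenever it is strong. ∎

For a partition $\Pi$ of $K$ into modules, the *quotient* $K/\Pi$ has the classes as items and their runs as darts, in the induced cyclic orders. Its corners, called the *corners of $\Pi$*, are the corners of $K$ between different classes. An isomorphism of quotients preserves items and cyclic orders. Given the image of one corner, a traversal finds or refutes it in $O(|\Pi|)$ time.

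Modules of a core $K'$ of $G$ are connected. So a match of $K$ onto $K'$ is the same as an isomorphism from $K$ to a quotient of $K'$ that sends every edge to a single edge with the same dart labels.

**Lemma 9.** *Suppose that the cores and frames of $g$ and $G$ have been computed. Let $c$ be a corner of a core $K$ of $g$. Given $\mathrm{Out}(b,\cdot)$ for all corners $b\ne c$ of $K$, we can compute $\mathrm{In}(c,\cdot)$ in $O(|K|N)$ time.*

*Proof.* If $|K|\le2$, then $c$ has a dart in an edge $e$, and $c'$ determines the image of $e$. If $K$ has no variable, the core $K'$ of $c'$ must be isomorphic to $K$. Otherwise $K$ consists of $e$ and a parallel variable. Then the image of $e$ must have distinct ends, and the variable takes the rest of $K'$, which must be nonempty. These conditions, the labels and the entries of Out are checked in constant time for each $c'$.

Let $|K|\ge3$. Root $T(K)$ at the frame $\Phi_0$ adjacent to the item containing the tail of $c$. Every other frame has a *parent class*, which lies towards the root and has at least two items. All remaining classes are *child classes*. For a child class $A$ with $|A|\ge2$, let $\Phi_A$ be the frame having $K\setminus A$ as a class. Define $\Phi'_Z$ in the same way for a strong module $Z$ of a core of $G$ with $|Z|\ge2$. Put $a(\Phi_0)=c$, and let $a(\Phi_A)$ be a corner entering $A$.

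Let $\Phi'$ be a frame of a core $K'$ of $G$, and let $a'$ be a corner of $\Phi'$. Define $\mathrm{Test}(\Phi,\Phi',a')$ to hold if there is an isomorphism $\psi:K/\Phi\to K'/\Pi$ with $\psi(a(\Phi))=a'$ that satisfies the following conditions.

- **(T1)** Either $\Pi=\Phi'$, or both frames are rings and $\Pi$ is obtained by merging consecutive classes of $\Phi'$. Every merged class is the image of a flexible class.
- **(T2)** $\mathrm{Out}(b,\psi(b))$ holds for every corner $b\ne c$ of $\Phi$.
- **(T3)** Every child class consisting of one edge goes to one edge with the same dart labels.
- **(T4)** Every child class $A$ with $|A|\ge2$ goes to a class $Z$ with $|Z|\ge2$, and $\mathrm{Test}(\Phi_A,\Phi'_Z,\psi(a(\Phi_A)))$ holds.

We claim that $\mathrm{In}(c,c')$ holds if and only if $\mathrm{Test}(\Phi_0,\Phi',c')$ holds for some $\Phi'$.

A match witnessing In induces the required isomorphisms by Lemma 8. For (T4), note that $K\setminus A$ is not flexible. So the frame that Lemma 8 assigns to $\Phi_A$ has $K'\setminus Z$ as a class, and it is $\Phi'_Z$.

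Conversely, take witnesses $\psi$ for $\Phi$ and $\psi_A$ for $\Phi_A$ as in (T4). The map $\psi_A$ sends $K\setminus A$ to the unmerged class at the tail of $\psi(a(\Phi_A))$, which is $K'\setminus Z$. Both maps therefore send the two corners entering $A$ to the two entering $Z$. They agree on one, and hence on both. Following the cyclic order until it leaves $A$ shows that they also agree on the leaving corners.

Thus each corner of $K$ has the same image in all frames on the tree path between its two items. The images of the single items partition $K'$, by induction down the tree. So the witnesses combine into a match that witnesses $\mathrm{In}(c,c')$.

We evaluate Test from the leaves upwards. There are $O(N)$ pairs $(\Phi',a')$, and the frames of $K$ have $O(|K|)$ classes in total. It suffices to treat each $\Phi$ in $O(|\Phi|N)$ time.

*Case 1: $\Phi$ is prime or has no flexible class.* Then $\Pi=\Phi'$. One traversal for each pair finds $\psi$, if it exists, and checks the conditions in $O(|\Phi|)$ time.

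*Case 2: $\Phi$ is a ring with exactly one flexible class.* The frame $\Phi'$ must be a ring with at least $|\Phi|$ classes. The corners $a(\Phi)$ and $a'$ align the two rings, including their directions. Walking both ways up to the flexible class determines the images of all other classes, and hence $\Pi$. The two runs of the remaining class must lie at different vertices. In that event, the vertices of its four boundary corners identify its runs. We thus build $K'/\Pi$ in $O(|\Phi|)$ time and continue as in Case 1.

*Case 3: $\Phi$ is a ring with at least two flexible classes.* Call a ring *parallel* if the two corners of some joint lie at distinct vertices $u$ and $v$. No run connects these two corners, so both runs of the next class continue to the following joint. By induction, every class has one run at $u$ and one at $v$. Each of the two cycles goes once around the ring. The quotient is determined by the number of classes and by whether the two cycles go in the same direction.

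We show that $\Phi$ is parallel. Suppose otherwise, and take flexible classes $\{p\}$ and $\{q\}$. The ports of a variable are distinct, so each dart of $p$ or $q$ enters and leaves its class through the same joint. Take the darts of all classes on one side between $p$ and $q$, together with the darts of $p$ and $q$ facing that side. This set is closed under $\sigma$, splits no edge, and contains exactly one dart of $p$. This contradicts the connectivity of the skeleton of $K$.

Name the two vertices so that $a(\Phi)$ lies at $u$. If $\psi$ exists, then a joint of $\Phi'$ has its corners at distinct vertices. So $\Phi'$ is parallel, with the same relative direction as $\Phi$. For every such $\Phi'$, and both ways of naming its vertices $u',v'$, list its joints and classes alternately, twice around in the direction of $u'$. These texts have total length $O(N)$.

Form a template by listing the joints and classes of $\Phi$ in the direction of $u$, beginning and ending with the joint of $a(\Phi)$. Replace the flexible classes by stars. With $u$ sent to $u'$ and $v$ to $v'$, a joint accepts the joints satisfying (T2), and a child class accepts the classes satisfying (T3) or (T4). The parent class accepts every class.

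A star stands between two joints, so it absorbs a nonempty sequence of consecutive classes. Hence, for $a'$ at $u'$, Test holds exactly when the template matches the factor from the joint of $a'$ to its next occurrence. Lemma 6 decides all these instances in $O(|\Phi|N)$ time. ∎

The complete algorithm is shown in Fig. 1.

```
Algorithm MATCHING-RANK2(g: linear pattern of rank two, G: ordered graph);
begin
  Compute the cores, the permutation π and the frames of g and of G;
  Choose a core corner c of g;
  COMPUTEIN(c); COMPUTEOUT(c);
  foreach core corner c' of G do
    if In(c,c') and Out(c,c') then return true;
  return false
end.

Procedure COMPUTEIN(c);
begin
  foreach corner b ≠ c of the core of c do COMPUTEOUT(b);
  Fill in In(c,·) by Lemma 9
end;

Procedure COMPUTEOUT(c);
begin
  foreach b in w(c) do COMPUTEIN(b);
  Fill in Out(c,·) by Lemma 6
end;
```

**Fig. 1.** Algorithm MATCHING-RANK2.

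**Theorem 1.** *For linear ordered graph patterns whose variables have rank two, with arbitrary sharing of ports, the membership problem is solvable in $O(N^2)$ time.*

*Proof.* Correctness follows from Lemma 5. Two items lie in different cores exactly when, after some corner is deleted, they lie in different 2-edge-connected components of the corner graph. Trying every corner and refining the partition computes the cores in $O(N^2)$ time. By Lemma 7, all frames are found within the same bound.

To compute $\mathrm{Out}(c,\cdot)$, use the template $w(c)$ with a star at each open seam, and let In define acceptance. The text consists of all $\pi$-cycles of $G$, each written twice. It has length $2N$, and every $w(c')$ is a factor of it. Lemma 6 gives $O((|w(c)|+1)N)$ time.

COMPUTEIN is called once for each core of $g$, and COMPUTEOUT once for each $\pi$-cycle of $g$. With Lemma 9, all tables take $O(\|g\|N)=O(N^2)$ time. ∎

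## 4 Pattern Matching Algorithms for Higher Ranks and Repeated Labels

Now let $g$ be any ordered graph pattern. A vertex is *shared* if it is a port of at least two variables. A **zone** is a connected component of the skeleton after the shared vertices are deleted. The first part of the next lemma is the observation behind the algorithm of [4].

**Lemma 10.** *In a match, the image of one edge dart at a vertex of a zone determines the intervals of all darts at vertices of that zone. The intervals of a variable determine its marked piece.*

*Proof.* At an unshared vertex $v$, at most one dart belongs to a variable. The other intervals have length one, so the degree of $\varphi(v)$ determines all the lengths. The image of one edge dart then determines all intervals at $v$. The image of one dart of an edge determines that of the other, so we can continue through the zone.

For a variable $p$, start with the edges that have a dart in its intervals. Whenever a collected edge ends at a vertex other than the image of a port of $p$, collect all edges at that vertex. By (M2), this produces exactly $X_p$. ∎

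We will run these computations on guesses that need not come from a match. We discard a guess if the degrees do not fit, if two intervals overlap, or if two extracted pieces share an edge. Each dart of $G$ is then handled a constant number of times. We also discard it if an extracted piece is disconnected or has two marked darts at one vertex. Thus a guess takes $O(N)$ time and, unless discarded, yields valid bindings.

**Theorem 2.** *For restricted ordered graph patterns, with arbitrary ranks and repeated labels, the membership problem is solvable in $O(N^2)$ time.*

*Proof.* The whole skeleton is one zone. Fix an edge dart $d$ of $g$, and try each dart $d'$ of $G$ as its image. Use Lemma 10 to extract the marked piece of one variable for each label. This gives a substitution $\theta$.

Calculate $\|g\theta\|$ from the sizes of the pieces. If it equals $N$, construct $g\theta$ and test whether some isomorphism to $G$ sends $d$ to $d'$. Each trial takes $O(N)$ time. A successful trial proves $G\in L(g)$. If $G\in L(g)$, the trial that corresponds to a match from Lemma 1 succeeds. ∎

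Call a label *heavy* if it has rank at least three or occurs more than once. Let $R$ contain one variable for each heavy label. Let $z$ be the number of zones containing a port of a variable in $R$, and let $y$ be the number of darts of variables in $R$ at shared vertices. Put $\kappa(R)=z+2y$.

**Theorem 3.** *Given an ordered graph pattern $g$ and such a set $R$, the membership problem is solvable in $O(N^{\kappa(R)+2})$ time.*

*Proof.* Guess the image of one edge dart in each of the $z$ zones, and both ends of the interval of each of the $y$ darts. There are at most $N^{\kappa(R)}$ guesses. For each, extract the marked pieces of $R$ by Lemma 10, obtaining a substitution $\theta$ for the heavy labels.

The pattern $g\theta$ is linear and has only variables of rank two. If $\|g\theta\|\le N$, construct it and apply Theorem 1. The procedure is sound because $L(g\theta)\subseteq L(g)$. If $G\in L(g)$, the guess taken from a match in Lemma 1 gives $G\in L(g\theta)$. ∎

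The patterns of Theorem 1 have $\kappa=0$, and restricted patterns have $\kappa\le1$. Every fixed positive bound on $\kappa$ therefore gives a polynomial time class that contains both.

## 5 NP-Completeness of the Remaining Cases

In this section, edges are undirected and all darts of edges have the same label. In any match, the degree of $\varphi(v)$ is at least that of $v$, with equality if $v$ is not a port.

The *list automorphism problem* gives a graph $H$ and a set $\mathrm{List}(v)$ for each vertex. It asks for an automorphism $\mu$ with $\mu(v)\in\mathrm{List}(v)$ for all $v$. Lubiw [12] proved it NP-complete, and Klavík, Knop and Zeman [11] did so for cubic graphs. We need a connected instance, so we include a variant of their reductions that uses the parity gadget of Cai, Fürer and Immerman [1].

**Lemma 11.** *The list automorphism problem is NP-hard for connected simple graphs of maximum degree three in which every vertex belongs to at least one and at most three lists.*

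*Proof.* We reduce from positive 1-in-3 SAT, which is NP-complete [13]. For a Boolean variable $x$ with $k$ occurrences, take an edge $u_xv_x$ and two paths $v_x,x_1^b,\dots,x_k^b$, for $b\in\{0,1\}$. Join the vertices $u_x$ in a path.

For each clause, take vertices $a_i^b$ for $i\in\{1,2,3\}$ and $b\in\{0,1\}$, and vertices $m_w$ for $w\in\{000,011,101,110\}$. Join $m_w$ to the three vertices $a_i^{w_i}$. If position $i$ of the clause is the $j$-th occurrence of $x$, join $a_i^b$ to $x_j^b$.

The lists fix $u_x$ and $v_x$. The list of $x_j^b$ is $\{x_j^0,x_j^1\}$, and that of $a_i^b$ is $\{a_i^0,a_i^1\}$. The list of $m_w$ consists of the other three vertices $m_{w'}$ of its clause.

An automorphism that respects the lists adds one bit $f(x)$, modulo two, to all superscripts associated with $x$. In a clause, it adds the vector of the three bits to $w$. This vector must be nonzero and have even weight, so exactly one of its bits is zero. Conversely, every such $f$ defines an automorphism that respects the lists. Read $f(x)=0$ as true. ∎

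**Theorem 4.** *The membership problem is NP-complete for linear patterns whose variables have rank three and in which each vertex is a port of at most two variables. This holds even if $G$ is simple and has maximum degree at most nine.*

*Proof.* Take $H$ from Lemma 11, with vertices $1,\dots,n$. Give each vertex three *terminals*, and assign its incident edges to distinct terminals. For each edge of $H$, join its two assigned terminals by a *link*. A *spider of length $l$* on three terminals is a new centre joined to them by three new paths of length $l$, its *legs*.

The pattern $g$ has these terminals and links. On the terminals of $i$, it has a spider of length $i+1$ and two variables $y_i,z_i$ with fresh labels. The order at a terminal is $(y_i,\text{leg},z_i,\text{link})$, with the link omitted if there is none. The order at a centre is arbitrary. The skeleton is connected because $H$ is connected.

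The graph $G$ has the same terminals and links. On the terminals of $j$, it has the following sequence of spiders:

1. one spider of length one;
2. for each $i$ with $j\in\mathrm{List}(i)$, two spiders of length $i+1$, one for each cyclic order at the centre;
3. one spider of length one.

At each terminal, the legs appear in this sequence and are followed by the link, if any. Terminals of $G$ have degree between four and nine.

Suppose that $\mu$ is a list automorphism. Map the terminals of $i$ bijectively to those of $\mu(i)$ so that links go to links. Map the spider of $i$ to the spider of length $i+1$ with the appropriate order at its centre. Give the earlier spiders to $y_i$ and the later ones to $z_i$. This is a match.

Conversely, fix a match. The centre of the spider of $i$ goes to a vertex of degree three, which is a centre. The inner vertices of its legs go to vertices of degree two, and its terminals go to vertices of degree at least three. So the spider goes onto a whole spider of length $i+1$. The terminals of $i$ therefore go onto those of some $\mu(i)\in\mathrm{List}(i)$.

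Since $\varphi$ is injective, $\mu$ is a permutation. Links are the only edges of $G$ between terminals, so $\mu$ sends edges of $H$ to edges of $H$. Thus $\mu$ is a list automorphism. Membership in NP was noted in Lemma 1. ∎

**Theorem 5.** *The membership problem is NP-complete for patterns whose variables have rank two, in which each label occurs at most twice and each vertex is a port of at most two variables. This holds even if $G$ is simple and has maximum degree at most ten.*

*Proof.* We reduce from 3-edge-colourability of cubic graphs, which is NP-complete [6]. Let $H$ be cubic, with vertices $1,\dots,n$.

The pattern $g$ has a path $u_1,\dots,u_n$, its *backbone*. At $u_i$, attach a path called the *track* of $i$. The track begins with an *initial segment* of length $i+4$ from $u_i$ to a vertex $p_{i1}$, and continues
$$p_{i1},\,q_{i1},\,p_{i2},\,q_{i2},\,p_{i3},\,q_{i3},\,w_i.$$
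If $e$ is the $k$-th edge of $H$ at $i$, place a variable labelled $x_e$ on $(p_{ik},q_{ik})$. The order at each of its ports is (previous edge, next edge, variable). Place two variables $y_i,z_i$ with fresh labels on $(u_i,w_i)$. The order at both these vertices is $(y_i,\text{track},z_i)$, followed at $u_i$ by the backbone edges.

To obtain $G$, replace $y_i$, the track and $z_i$ by eight branches from $u_i$ to $w_i$, listed in the same order at both ends. The first and last are paths of length two. The other six are copies of the track. In them, the three variables are replaced by paths of lengths $2$, $3$ and $4$, called *detours*, with one copy for each assignment of these lengths.

Take a proper edge colouring of $H$ with colours $2,3,4$. Match each track to the copy that agrees with the colouring. Give the earlier branches to $y_i$ and the later ones to $z_i$. The two variables labelled $x_e$ receive paths of equal length, so $G\in L(g)$.

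Conversely, take a match as in Lemma 1. The initial segment of $i$ goes to a path of length $i+4\ge5$ whose inner vertices have degree two and whose ends have degree at least three. This must be the initial segment of one of the six copies for $i$. Since $u_i$ has degree at least four in $g$, it goes to $u_i$.

The next six vertices of this copy have degree three. Their cyclic orders force the rest of the track to follow the copy. By Lemma 10, the three variables on the track receive its detours. Colour $e$ by the length of the piece of $x_e$. The two occurrences agree, and the three colours at each vertex of $H$ are distinct. ∎

Let $\mathcal{OGP}(r,s,t)$ be the class of patterns with ranks at most $r$, at most $s$ variables at each vertex, and at most $t$ occurrences of each label. Combining the algorithms with the reductions gives the classification.

**Theorem 6.** *Let $2\le r\le\infty$ and $1\le s,t\le\infty$. The membership problem for $\mathcal{OGP}(r,s,t)$ is solvable in $O(N^2)$ time if $s=1$ or $(r,t)=(2,1)$. Otherwise it is NP-complete.*

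*Proof.* The two tractable cases are Theorems 2 and 1. Every other class contains $\mathcal{OGP}(3,2,1)$ or $\mathcal{OGP}(2,2,2)$, so Lemma 1 and Theorems 4 and 5 apply. ∎

## 6 Conclusion and Future Work

We have removed the factor $|V(g)|$ from the time bound of Hino et al. for restricted patterns. We have obtained the same quadratic bound for linear patterns of rank two with arbitrary shared ports. Unless P = NP, these are the only tractable classes defined by bounds on rank, port sharing and label repetition.

The graphs in Theorem 4 are not planar, so that theorem does not settle linear patterns of bounded rank on planar maps. A second question is whether the minimal language problem for linear patterns of rank two is solvable in polynomial time. Theorem 1 would then supply the membership test needed to infer these patterns from positive data.

## References

1. J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.
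2. E. A. Dinits, A. V. Karzanov, and M. V. Lomonosov. On the structure of a family of minimal weighted cuts in a graph. In *Studies in Discrete Optimization*, pages 290–306. Nauka, 1976.
3. H. N. Gabow. The minset-poset approach to representations of graph connectivity. *ACM Trans. Algorithms*, 12(2), 2016.
4. T. Hino, Y. Suzuki, T. Uchida, and Y. Itokawa. Polynomial time pattern matching algorithm for ordered graph patterns. In *ILP 2012*, short version, 2012.
5. T. Hino, Y. Suzuki, T. Uchida, and T. Miyahara. Ordered graph patterns which are polynomial time inductively inferable from positive data. In *JSAI 2014*, paper 3F3-5, 2014.
6. I. Holyer. The NP-completeness of edge-coloring. *SIAM J. Comput.*, 10(4):718–720, 1981.
7. J. E. Hopcroft and R. E. Tarjan. Isomorphism of planar graphs. In *Complexity of Computer Computations*, pages 131–152, 1972.
8. X. Jiang and H. Bunke. On the coding of ordered graphs. *Computing*, 61(1):23–38, 1998.
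9. A. V. Karzanov and E. A. Timofeev. Efficient algorithm for finding all minimal edge cuts of a nonoriented graph. *Cybernetics*, 22:156–162, 1986.
10. S. Kawamoto, Y. Suzuki, and T. Shoudai. Learning characteristic structured patterns in rooted planar maps. In *IMECS 2010*, pages 465–470, 2010.
11. P. Klavík, D. Knop, and P. Zeman. Graph isomorphism restricted by lists. arXiv:1607.03918, 2016.
12. A. Lubiw. Some NP-complete problems similar to graph isomorphism. *SIAM J. Comput.*, 10(1):11–21, 1981.
13. T. J. Schaefer. The complexity of satisfiability problems. In *STOC 1978*, pages 216–226, 1978.
14. T. Shoudai and T. Yamada. A polynomial time pattern matching algorithm on graph patterns of bounded treewidth. *IEICE Trans. Fundamentals*, E100-A(9):1764–1772, 2017.
15. Y. Suzuki, T. Shoudai, T. Uchida, and T. Miyahara. Ordered term tree languages which are polynomial time inductively inferable from positive data. *Theor. Comput. Sci.*, 350(1):63–90, 2006.
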